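# Choosing the Order in Higher Order Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Belkin (2011) proposed the iterated Laplacian $\Delta^m$ as a regularizer for semi-supervised learning. On a $d$-dimensional manifold with $2m>d$, it fits the labels by a continuous function where the ordinary Laplacian produces spikes. They left open how $m$ should be chosen. Continuity also does not show that the solution predicts well, since class labels are discontinuous and often noisy.

We determine the risk of this method when unlabeled data are unlimited and $l$ random labels are fitted exactly. For $d\ge3$, every real $m>d/2$ and all square integrable labels, the excess risk converges to a finite constant $V(m,d)$ times the noise variance. The constant does not depend on the manifold or the density. With $\kappa=(2m-d)/d$, we prove that $V/\kappa\to1$ as $\kappa\to0$, uniformly in $d$. A bounded sequence of orders gives a universally consistent clipped interpolant if and only if $\kappa\to0$ and $l\kappa\to\infty$, and a suitable sequence attains minimax rates. The proofs also establish the "tempered overfitting" predicted for Sobolev kernels when $d\ge3$, and show that it can fail when $d\le2$.

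## 1 Introduction

Laplacian methods for semi-supervised learning (SSL) extend a few labels to many unlabeled points by minimizing an energy (Zhu et al., 2003). Nadler et al. (2009) observed that the extension collapses to a constant with spikes as the unlabeled sample grows. Zhou and Belkin (2011) proposed to repair this with a power of the Laplacian. With infinitely many unlabeled points and exact fitting of the labels, their problem reads

$$\min_u\ \langle u,\Delta^m u\rangle\quad\text{subject to}\quad u(x_i)=y_i,\quad i=1,\dots,l. \tag{1}$$

It has a continuous solution when $2m>d$. The passage from graphs to (1) was studied by Dunlop et al. (2020) and Weihs and Thorpe (2023).

Zhou and Belkin end their paper by asking how to choose $m$ other than by validation. In this paper we approach that question by computing how well (1) generalizes. The relevant parameter is

$$\kappa=\frac{2m-d}{d}.$$

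For $d\ge3$ we prove three results.

1. For every fixed $m>d/2$, the excess risk converges to $V(m,d)$ times the noise variance, with $0<V<\infty$ (Theorem 5). No smoothness of the target is needed. In particular, every measurable noiseless labeling is learned.
2. For $\kappa<1/2$, we have $\big(\frac{\kappa}{1+\kappa}\big)^{1/(1-\kappa)}\le V\le\big(\frac{\kappa}{1-2\kappa}\big)^{1-\kappa}$ (Theorem 7).
3. For bounded labels and bounded orders $m=m_l$, the clipped solution is universally consistent exactly when $\kappa\to0$ and $l\kappa\to\infty$ (Theorem 10). Tuning $m$ alone gives minimax rates (Theorem 9).

Thus, near the threshold $2m=d$, the order acts like a number of nearest neighbors, namely $1/\kappa=d/(2m-d)$. The first two results parallel the limit found by Cover (1968) for nearest neighbor regression, and the third parallels the consistency condition of Stone (1977).

Problem (1) is a kernel interpolation problem. For fixed order and noisy labels, its risk is known to stay away from zero (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). Mallinar et al. (2022) used a non-rigorous spectral formula to predict a finite limit, which they called tempered overfitting. In our notation their prediction is $V=\kappa$. Cheng et al. (2024) proved boundedness in a model with sub-Gaussian features. For actual kernels, Barzilai and Shamir (2024) obtained an upper bound that grows with $l$. To our knowledge, neither boundedness nor existence of the limit was known in the setting considered here.

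Consistent interpolation has been achieved with singular local averages (Belkin et al., 2018, 2019) and by adding a narrow spike to a kernel (Haas et al., 2023). Section 5 shows that the Green's function of $\Delta^m$ already contains a suitable spike, whose size is set by $m$.

For noiseless data, Narcowich et al. (2006) treat targets in $H^s$ with $d/2<s\le m$, with constants that depend on the mesh ratio. That ratio is unbounded for random points. Krieg et al. (2022) obtain optimal rates from random points with an algorithm adapted to the local size of the holes. We borrow their use of a local scale.

### 1.1 Problem Setup

Let $\Omega\subset\mathbb R^N$ be a smooth compact connected $d$-dimensional submanifold without boundary, and let $p$ be a smooth positive density on it. For fixed real $\alpha,\gamma$, put

$$\Delta u=-p^{-\gamma}\,\mathrm{div}(p^\alpha\nabla u).$$

The limits of the unnormalized, random walk and density-free graph Laplacians have $(\alpha,\gamma)=(2,1),(2,2),(0,0)$. Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues, with eigenfunctions $\phi_j$ orthonormal in $L^2(p^\gamma dx)$. Writing $u_j=\langle u,\phi_j\rangle$, define

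$$I_m(u,w)=\sum_j\lambda_j^m u_jw_j,\qquad I_m(u)=I_m(u,u).$$

The order $m>d/2$ is real, and we abbreviate $I_m$ to $I$. We write $\|u\|^2=\int u^2p\,dx$ and $h=l^{-1/d}$.

The pairs $(x_i,y_i)$ are i.i.d., with $x_i\sim p$ and $Ey_i^2<\infty$. Let $f(x)$ and $\sigma^2(x)$ be the conditional mean and variance of the label, and let $\bar\sigma^2=\int\sigma^2p\,dx$.

Put $X=\{x_1,\dots,x_l\}$. The solution of (1) is $\hat f=Sy=\sum_iy_i\chi_i$, where $\chi_i$ is the solution for the $i$th unit vector. For a function $g$, we write $Sg$ for the solution with labels $g(x_i)$. Minimality means that

$$I(Sy,w)=0\quad\text{for all } w\in H^m \text{ vanishing on } X. \tag{2}$$

In particular, $I(g-Sg)=I(g)-I(Sg)$ for $g\in H^m$. Conditioning on $X$ gives

$$E\|\hat f-f\|^2=E\|Sf-f\|^2+E\big[\sigma^2(x_1)\,l\|\chi_1\|^2\big]. \tag{3}$$

We measure the smoothness of $f$ by

$$\omega(f,t)=\inf_{g\in H^m}\big\{\|f-g\|^2+t^{2m}I(g)\big\}\le C\sum_j\min\{1,(t^2\lambda_j)^m\}f_j^2 . \tag{4}$$

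The inequality follows by truncating the expansion of $f$. Hence $\omega(f,t)\to0$ as $t\to0$ for every $f\in L^2$, uniformly in $m>d/2$. Also $\omega(f,t)\le Ct^{2s}I_s(f)$ for $0<s\le m$.

For a nonempty finite set $Z$, the functions in $H^m$ vanishing on $Z$ form a Hilbert space under $I$. Let $K_Z$ be its reproducing kernel. For $Z=X\setminus\{x_1\}$,

$$\chi_1=\frac{K_Z(\cdot,x_1)}{K_Z(x_1,x_1)},\qquad I(\chi_1)=\frac1{K_Z(x_1,x_1)},\qquad K_X(x,x)=K_Z(x,x)-\frac{\chi_1(x)^2}{I(\chi_1)}. \tag{5}$$

Constants $c,C$ may depend on $\Omega,p,\alpha,\gamma$ and an upper bound $M$ for $m$. They may also depend on a positive lower bound for $\kappa$, except in (4), Section 2.1, Lemmas 2 and 8, and Theorem 9.

### 1.2 Problem in Lower Dimensions

Two nearby points with different labels force a steep slope. In low dimensions such pairs are frequent enough to make the risk infinite.

**Proposition 1.** *If $d\le2$, $m>d/2+1$ and $\inf\sigma^2>0$, then $E\|\hat f-f\|^2=\infty$ for every $l\ge2$.*

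*Proof.* Fix $Z=\{x_2,\dots,x_l\}$ and write $z=x_1$. Since $H^m\subset C^1$, we have $K_Z(z,z)\le C_m\,\mathrm{dist}(z,x_2)^2$. Choose a smooth $u$ vanishing on $Z$ with $\nabla u(x_2)\ne0$. Then

$$|u(z)|=|\langle\Delta^mu,K_Z(\cdot,z)\rangle|\le C_u\|K_Z(\cdot,z)\|.$$

By (5), $\|\chi_1\|^2$ is at least a positive multiple of $u(z)^2/\mathrm{dist}(z,x_2)^4$. This is not integrable in $z$ when $d\le2$. Now use (3). □

From here on, $d\ge3$.

## 2 Stability of Higher Order Interpolation

Random points form both clusters and holes. In this section we show that neither costs more than a constant factor, at any fixed order.

### 2.1 Sobolev Space Review

Fix an integer $k>M+1$. Balls $B(x,r)$ are closed geodesic balls, and all radii are bounded by a fixed constant. Put

$$\|u\|_{s,r}^2=\langle u,(1+r^2\Delta)^su\rangle,\qquad |Du|^2=\sum_{j=1}^k|\nabla^ju|^2 .$$

Let $P_r$ be the spectral projection onto $\lambda_j\le r^{-2}$, and let $Q_r=1-P_r$. For a small constant $\delta\in(0,1/2)$ and a finite set $Z$, define

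$$\mathcal D_r(Z)=\{x:\ \text{every point of } B(x,r) \text{ is within } \delta r \text{ of } Z\}.$$

We use three standard facts, see e.g., (Adams, 1975; Taylor, 1996; Brenner and Scott, 2008).

**(S1)** The norms $\|\cdot\|_{s,r}$ form an interpolation scale in $s$, and $\|u\|_{k,r}^2\asymp\sum_{j\le k}r^{2j}\int|\nabla^ju|^2$. We write $\|u\|^2_{k,r,B}$ for this sum with the integrals restricted to $B$. Also $\int|Du|^2\le CI_k(u)$, so

$$r^{2k}\int|DP_ru|^2+\|Q_ru\|_{m,r}^2\le Cr^{2m}I(u).$$

**(S2)** $r^du(x)^2\le C\|u\|^2_{k,r,B(x,r/2)}$. Consequently $r^d\sum_{z\in Z}u(z)^2\le C\|u\|_{k,r}^2$ for every $r$-separated $Z$, and $\sum_{\lambda_j\le r^{-2}}\phi_j(x)^2\le Cr^{-d}$.

**(S3)** If $x\in\mathcal D_r(Z)$, then

$$\|u\|_{k,r,B(x,4r)}^2\le Cr^d\max_{Z\cap B(x,2r)}u^2+Cr^{2k}\int_{B(x,4r)}|Du|^2 .$$

For $r$ above a fixed small radius, the last integral is taken over $\Omega$. This is harmless below, because only boundedly many balls occur at such scales.

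Fact (S3) is the Bramble–Hilbert lemma in normal coordinates, combined with an observation that fixes $\delta$. By equivalence of norms on polynomials of degree less than $k$, the maximum of such a polynomial on $B(x,r)$ is at most twice its maximum on $Z\cap B(x,2r)$, in absolute value, once $\delta$ is small.

### 2.2 Functions with Many Zeros

**Lemma 2.** *If $Z$ is $t$-separated and $t\le r$, then*

$$t^d\sum_{z\in Z}(Q_ru)(z)^2\le C\,(r^{2m}+t^{2m}/\kappa)\,I(u).$$

*Proof.* For $j\ge0$ let $r_j=2^{-j}r$, $t_j=\min(t,r_j)$ and $u^{(j)}=(P_{r_{j+1}}-P_{r_j})u$. By (S2) at scale $t_j$,

$$\sum_{z\in Z}u^{(j)}(z)^2\le Ct_j^{-d}r_j^{2m}I(u^{(j)}).$$

The triangle and Cauchy–Schwarz inequalities bound $\sum_Z(Q_ru)^2$ by $CI(u)\sum_jt_j^{-d}r_j^{2m}$. The terms with $r_j\ge t$ sum to at most $Ct^{-d}r^{2m}$. The others sum to at most $t^{2m-d}/(1-2^{-\kappa d})\le Ct^{2m-d}/\kappa$. □

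**Lemma 3.** *(i) If $w\in H^m$ vanishes on $Z$, then*

$$\int_{\mathcal D_r(Z)}w^2+r^d\sup_{\mathcal D_r(Z)}w^2\le Cr^{2m}I(w).$$

*(ii) Let $a$ range over a $\delta r/4$-separated set. Let $\varphi_a$ be supported in $B(a,r)$, with $|\nabla^j\varphi_a|\le Cr^{-j}$ for $0\le j\le k$. If each $w_a\in H^m$ vanishes on a set $Z_a$ such that $\mathcal D_r(Z_a)$ meets $B(a,r)$, then*

$$I\Big(\sum_a\varphi_aw_a\Big)\le C\sum_aI(w_a).$$

*Proof.* On $Z$ we have $P_rw=-Q_rw$. For $x\in\mathcal D_r(Z)$, (S3) therefore gives a point $z_x\in B(x,2r)$ with

$$\|P_rw\|^2_{k,r,B(x,4r)}\le Cr^d(Q_rw)(z_x)^2+Cr^{2k}\int_{B(x,4r)}|DP_rw|^2\le Cr^{2m}I(w). \tag{6}$$

The second inequality uses Lemma 2 with $t=r$, and (S1). Together with (S2) and Lemma 2, this bounds the supremum in (i).

For the integral, sum the first inequality of (6) over a maximal $r$-separated subset of $\mathcal D_r(Z)$. The balls have bounded overlap, and the points $z_x$ split into boundedly many $r$-separated families. Lemma 2 and (S1) then give (i).

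For (ii), the map $(u_a)\mapsto\sum_a\varphi_au_a$ satisfies $\|\sum_a\varphi_au_a\|_{s,r}^2\le C\sum_a\|u_a\|_{s,r}^2$ for $s=0$ and $s=k$, by bounded overlap. By interpolation it does so for $s=m$. Apply this to $u_a=Q_rw_a$ and use (S1). For the low frequencies, (6) gives

$$\Big\|\sum_a\varphi_aP_rw_a\Big\|_{k,r}^2\le C\sum_a\|P_rw_a\|^2_{k,r,B(a,r)}\le Cr^{2m}\sum_aI(w_a).$$

Since $r^{2m}I(u)\le\|u\|_{m,r}^2\le\|u\|_{k,r}^2$, (ii) follows. □

### 2.3 Interpolation at Random Points

Let $\rho(x)$ be the least $2^j$, $j\ge0$, such that $x\in\mathcal D_{2^jh}(X)$. It measures the holes near $x$ in units of $h$. Note that $h\rho\le\max\{1,2\,\mathrm{diam}(\Omega)/\delta\}$. Summing Lemma 3(i) over the scales gives

$$\int w^2\rho^{-2m-1}\le Ch^{2m}I(w)\quad\text{if } w \text{ vanishes on } X. \tag{7}$$

**Theorem 4.** *For every $q\ge0$ and $g\in H^m$,*

$$E\int(\hat f-g)^2\rho^q\le C_q\big\{E(y_1-g(x_1))^2+h^{2m}I(g)\big\}.$$

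*In particular, $E\|\hat f-f\|^2\le C\{\bar\sigma^2+\omega(f,l^{-1/d})\}$.*

*Proof.* Denote the first expression in braces by $\Lambda$.

*Step 1: clusters.* Consider a labeled sample $X'$ of any size between $l$ and $2l$, with interpolant $u'$. Let $\psi$ be smooth, equal to $1$ near $0$, and zero on $[1,\infty)$. Using the inner product of $\mathbb R^N$, define

$$b_i(x)=\psi\Big(\frac{|x-x_i|}h\Big)\prod_{j\ne i:\ |x_j-x_i|<h}\frac{(x_j-x)\cdot(x_j-x_i)}{|x_j-x_i|^2}.$$

Then $b_i(x_i)=1$, and $b_i(x_j)=0$ for $j\neq i$. On the support of $b_i$, the $j$th factor and $h$ times its gradient are at most $2h/|x_j-x_i|$ in size. If $n_i$ other points lie within $2h$ of $x_i$, at most $1+n_i\le2^{n_i}$ of these functions are nonzero at any point where $b_i$ is. The product rule and Cauchy–Schwarz give, for a large constant $C_0$,

$$\Big\|\sum_ia_ib_i\Big\|_{k,h}^2\le\frac Cl\sum_iW_ia_i^2,\qquad W_i=\prod_{j\ne i:\ |x_j-x_i|<2h}\Big(\frac{C_0h}{|x_j-x_i|}\Big)^2 . \tag{8}$$

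Since $5/2<d$, independence gives

$$E[W_i^{5/4}\mid x_i,y_i]\le(1+Ch^d)^{2l}\le C. \tag{9}$$

Let $b=\sum_i(y_i-g(x_i))b_i$. Then $E\|b\|_{k,h}^2\le C\Lambda$, and $g+b$ fits the labels, so $I(u')\le I(g+b)$. Applying Lemma 3(i) to $u'-g-b$, we obtain for $r\ge h$

$$E\Big[r^{2m}I(u')+\int_{\mathcal D_r(X')}(u'-g)^2\Big]\le C(r/h)^{2m}\Lambda . \tag{10}$$

With $X'=X$ and $r=h$, this handles the set $\{\rho=1\}$.

*Step 2: filling a hole.* Let $r=2^jh$ with $j\ge1$ be a possible value of $h\rho$. Let $a$ range over a maximal $\delta r/4$-separated set, and put $D_a=B(a,\delta r/4)$.

If $\rho(x)=2^j$, some point of $B(x,r/2)$ is farther than $\delta r/2$ from $X$. Hence $X\cap D_a=\emptyset$ for some $a$ with $x\in B(a,r)$. In particular,

$$\Pr(\rho(x)=2^j)\le Ce^{-c2^{jd}}. \tag{11}$$

For a labeled set $Z$ with interpolant $u_Z$, define

$$F_a(Z)=\int_{B(a,r)\cap\mathcal D_r(Z)}(u_Z-g)^2 ,$$

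with $F_a(\emptyset)=0$. Then $\int_{\rho=2^j}(\hat f-g)^2\le\sum_a\mathbf 1\{X\cap D_a=\emptyset\}F_a(X)$.

Let $\pi_a=\int_{D_a}p$ and $J=\lfloor l\min_a\pi_a/e\rfloor$, so that $c2^{jd}-1\le J\le l$. Take a sample $X'$ of size $l+J$. Keeping only the event that exactly $J$ of its points fall in $D_a$, we get

$$EF_a(X'\setminus D_a)\ge\binom{l+J}{J}\pi_a^J\,E\big[\mathbf 1\{X\cap D_a=\emptyset\}F_a(X)\big].$$

The factor $\binom{l+J}{J}\pi_a^J$ is at least $e^J$. Therefore

$$E\int_{\rho=2^j}(\hat f-g)^2\le e^{-J}\,E\sum_aF_a(X'\setminus D_a). \tag{12}$$

*Step 3: reopening the holes.* Fix $X'$, and keep only those $a$ for which $B(a,r)$ meets $\mathcal D_r(X'\setminus D_a)$. The function $w_a=u'-u_{X'\setminus D_a}$ vanishes on $X'\setminus D_a$. Choose $\varphi_a$ as in Lemma 3(ii), equal to $1$ on $D_a$. Then $(1-\varphi_a)w_a$ vanishes on all of $X'$. Two applications of (2) give

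$$I(w_a)=I(u',w_a)=I(u',\varphi_aw_a).$$

Summing and using Lemma 3(ii),

$$\sum_aI(w_a)\le CI(u')^{1/2}\Big(\sum_aI(w_a)\Big)^{1/2}.$$

Thus $\sum_aI(w_a)\le CI(u')$. By Lemma 3(i) and bounded overlap,

$$\sum_aF_a(X'\setminus D_a)\le C\int_{\mathcal D_r(X')}(u'-g)^2+Cr^{2m}I(u').$$

With (10), the right side of (12) is at most $Ce^{-c2^{jd}}2^{2mj}\Lambda$. Multiply by $2^{qj}$ and sum over $j$. □

For noiseless labels and $f\in H^s$, $0<s\le m$, the risk is therefore $O(l^{-2s/d})$. This includes discontinuous targets. For two classes separated by a smooth hypersurface, smoothing $f$ at scale $h$ shows that $\omega(f,h)\le Ch$. The classifier $\mathrm{sign}(\hat f)$ then has error $O(l^{-1/d})$ at every order $m>d/2$.

## 3 Limit Analysis of the Risk

Seen from one labeled point at scale $h$, the other labeled points look like a Poisson process. Let $\Xi$ be a Poisson process of intensity one in $\mathbb R^d$. Put $A=-\sum_i\partial_i^2$ and

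$$\mathcal E(u)=\int_{\mathbb R^d}|A^{m/2}u|^2,\qquad \mathcal U=\{u\in H^m(\mathbb R^d):\ u(0)=1,\ u|_\Xi=0\}.$$

**Theorem 5.** *Let $d\ge3$ and $m>d/2$. Almost surely $\mathcal E$ has a unique minimizer $\chi$ in $\mathcal U$, and*

$$V(m,d)=E\int_{\mathbb R^d}\chi^2$$

*is positive and finite. For every $\Omega,p,\alpha,\gamma$ as in Section 1.1, and all labels with $Ey_1^2<\infty$,*

$$\lim_{l\to\infty}E\|\hat f-f\|^2=V(m,d)\,\bar\sigma^2 .$$

We first compare the energies. Fix $z\in\Omega$, put $\varepsilon=(lp(z))^{-1/d}$, and use the coordinates $\xi\mapsto\exp_z(\varepsilon\xi)$. For large $l$, they identify a compactly supported function on $\mathbb R^d$ with a function on $\Omega$.

Let $L^2_l$ be $L^2(\Omega)$ with the measure $p^\gamma dx/(p(z)^\gamma\varepsilon^d)$. Define

$$A_l=\varepsilon^2p(z)^{\gamma-\alpha}\Delta,\qquad \mathcal E_l(u)=\langle u,A_l^mu\rangle_{L_l^2}.$$

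Then $\mathcal E_l$ is $I$ multiplied by a number comparable to $h^{2m-d}$.

**Lemma 6.** *(i) If $u\in H^m(\mathbb R^d)$ has compact support, then $\mathcal E_l(u)\to\mathcal E(u)$.*

*(ii) If $\|w_l\|_{L^2_l}$ and $\mathcal E_l(w_l)$ are bounded, then a subsequence of $w_l$ converges locally uniformly. Any such limit $w$ lies in $H^m(\mathbb R^d)$, and $\mathcal E(w)\le\liminf\mathcal E_l(w_l)$ along that subsequence.*

*Proof.* Say that $w_l\in L^2_l$ converges strongly to $w\in L^2(\mathbb R^d)$ if, for each $\tau>0$, some $u\in C_c^\infty$ satisfies $\|w-u\|_{L^2}<\tau$ and $\limsup\|w_l-u\|_{L_l^2}<\tau$.

The coefficients of $A_l$ converge locally, with all derivatives, to those of $A$. Hence $A_l^ju\to A^ju$ strongly for $u\in C_c^\infty$ and integers $j\ge0$. The space $(1+A)C_c^\infty$ is dense in $L^2$, and $(1+A_l)^{-1}$ is a contraction. So $w_l\to w$ strongly implies $(1+A_l)^{-1}w_l\to(1+A)^{-1}w$ strongly.

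By Stone–Weierstrass, the same holds for $F(A_l)$ whenever $F$ is continuous on $[0,\infty)$ and vanishes at infinity. Taking $F(\lambda)=\lambda^m(1+\lambda)^{-k}$ and $w_l=(1+A_l)^ku$ shows that $A_l^mu\to A^mu$ strongly for $u\in C_c^\infty$. This proves (i) for smooth $u$.

Multiplication by a fixed cutoff is uniformly bounded, in both directions, between $H^m(\mathbb R^d)$ and the norm $(\|\cdot\|^2_{L_l^2}+\mathcal E_l)^{1/2}$. This follows by interpolation between orders $0$ and $k$. It extends (i) by density. Since $2m>d$, it also gives the compactness in (ii).

Finally, for $u\in C_c^\infty$,

$$\mathcal E_l(w_l)\ge2\langle w_l,A_l^mu\rangle_{L^2_l}-\mathcal E_l(u)\longrightarrow2\int wA^mu-\mathcal E(u).$$

We have $w\in L^2$ by Fatou's lemma, and the supremum of the right side over $u$ is $\mathcal E(w)$. □

*Proof of Theorem 5.* The first term of (3) tends to zero by Theorem 4, applied to the labels $f(x_i)$.

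For the second term, put $N_l=l\int\chi_1^2\rho^{2m+1}$. Apply Theorem 4 with $g=0$ to the labels $\pm\mathbf 1_B(x_i)$, where the signs are independent and fair and $B$ is any measurable set. This gives

$$E[N_l\mid x_1=z]\le C\quad\text{for all } l \text{ and almost every } z. \tag{13}$$

By dominated convergence, it suffices to fix such a $z$, condition on $x_1=z$, and prove that $E\,l\|\chi_1\|^2\to V$.

On every bounded set, the rescaled points $x_2,\dots,x_l$ converge in total variation to $\Xi$. We can therefore couple them to agree with $\Xi$ on slowly growing balls, with probability tending to one. Every subsequence of $l$ has a further subsequence along which this agreement holds eventually, almost surely. It is enough to argue along that subsequence.

Fix a realization, and consider any sequence of $l$ along which $N_l$ is bounded. One exists almost surely, by (13) and Fatou's lemma. Let $e_*=\inf_{\mathcal U}\mathcal E$.

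Compactly supported functions are dense in $\mathcal U$, as multiplication by cutoffs shows. Each of them is eventually a competitor for $\chi_1$. By Lemma 6(i), $\limsup\mathcal E_l(\chi_1)\le e_*$. By Lemma 6(ii), every local limit of $\chi_1$ minimizes $\mathcal E$ on $\mathcal U$. The minimizer $\chi$ is unique by strict convexity. Hence $\chi_1\to\chi$ locally uniformly, and $\mathcal E_l(\chi_1)\to e_*$.

Next we show that no mass escapes to infinity. Let $u\in\mathcal U$ be supported in $\{|\xi|\le R\}$. By (2),

$$\mathcal E_l(u-\chi_1)=\mathcal E_l(u)-\mathcal E_l(\chi_1)\to\mathcal E(u)-e_* .$$

Cauchy–Schwarz and (7), applied to $u-\chi_1$, give

$$\limsup\Big(l\int_{\Omega\setminus B(z,\varepsilon R)}\chi_1^2\Big)^2\le C(\mathcal E(u)-e_*)\sup N_l .$$

The right side can be made arbitrarily small by the choice of $u$. Since $lp\,dx$ converges locally to $d\xi$, we obtain

$$\big(\mathcal E_l(\chi_1),\ l\|\chi_1\|^2\big)\to\Big(\mathcal E(\chi),\ \int\chi^2\Big). \tag{14}$$

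For each constant $n_0$, this convergence holds almost surely along the indices with $N_l\le n_0$. Since $\Pr(N_l>n_0)\le C/n_0$, (14) holds in probability.

Finally, (7) applied to $\chi_1-b_1$, together with (8), gives $l\int\chi_1^2\rho^{-2m-1}\le CW_1$. Hence $l\|\chi_1\|^2\le C(N_lW_1)^{1/2}$. By (9), (13) and Hölder's inequality,

$$E\big(l\|\chi_1\|^2\big)^{10/9}\le C. \tag{15}$$

So the expectations converge and $V<\infty$. Since $\chi$ is continuous and $\chi(0)=1$, also $V>0$. □

## 4 Reproducing Kernels and the Limit Constant

We estimate $V$ by finding in two ways how the reproducing kernel shrinks when labeled points are added. One way uses scaling. The other uses the rank one update (5), as in the study of Gaussian process learning curves (Sollich, 1999).

**Theorem 7.** *If $d\ge3$ and $0<\kappa<1/2$, then*

$$\Big(\frac{\kappa}{1+\kappa}\Big)^{1/(1-\kappa)}\le V(m,d)\le\Big(\frac{\kappa}{1-2\kappa}\Big)^{1-\kappa}.$$

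*Thus $V=\kappa\,(1+O(\kappa\log(1/\kappa)))$ as $\kappa\to0$, with an absolute implied constant.*

*Proof.* Define

$$v(x)=\sup\{u(x)^2:\ u\in H^m(\mathbb R^d),\ u|_\Xi=0,\ \mathcal E(u)\le1\}.$$

Then $v(0)=1/\mathcal E(\chi)$. By stationarity, almost surely $0<v(x)<\infty$ for almost every $x$.

Complete the space $\{u\in H^m:u|_\Xi=0\}$ under $\mathcal E$. Let $\theta(x)\in[0,1]$ be the squared cosine of the angle between the representers of evaluation at $0$ and at $x$. As in (5),

$$\chi(x)^2=\theta(x)\,v(x)/v(0),$$

and adding $x$ to $\Xi$ multiplies $v(0)$ by $1-\theta(x)$.

*Step 1: an exact identity.* We claim that

$$E\Big[v(0)\int\chi^2\Big]=\kappa\,Ev(0). \tag{16}$$

Take $\Omega$ to be a flat torus of volume one and $p=1$, so that $\mathcal E_l=l^{-\kappa}I$. Let $a_l=E\int K_X(x,x)\,dx$. By (5),

$$l^\kappa a_{l-1}=E\frac1{\mathcal E_l(\chi_1)},\qquad l^{1+\kappa}(a_{l-1}-a_l)=E\frac{l\|\chi_1\|^2}{\mathcal E_l(\chi_1)}.$$

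Lemma 3(i) and (11), applied to $X\setminus\{x_1\}$, show that every moment of $1/\mathcal E_l(\chi_1)$ is bounded. By (14) and (15), the two quantities above converge to $Ev(0)$ and $E[v(0)\int\chi^2]$. Summing the differences $a_{n-1}-a_n$ over $n\ge l$ gives (16). The same bounds show that $v(0)$ has all positive moments.

*Step 2: concentration.* Put $T_x=v(x)^{1/\kappa}/E[v(0)^{1/\kappa}]$ and $T=T_0$, so that $ET=1$. Keep this normalizing constant fixed. Adding points can only decrease $T$. By dilation, changing the intensity to $t$ changes the law of $T$ to that of $T/t$.

Thus $\Psi(t)=\Pr(T>t)$ is the probability that $T>1$ at intensity $t$. Superposing independent processes gives $\Psi(s+t)\le\Psi(s)\Psi(t)$. This is the "new better than used" property of reliability theory (Barlow and Proschan, 1975). It implies $1=\int_0^\infty\Psi\le t\sum_{j\ge0}\Psi(t)^j$, and so $\Pr(T\le t)\le t$. Hence $T$ stochastically dominates a uniform variable on $[0,1]$, and

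$$ET^\kappa\ge\frac1{1+\kappa},\qquad ET^{-b}\le\frac1{1-b}\quad(0<b<1). \tag{17}$$

*Step 3: adding points.* We need one direction of Russo's formula, see e.g., (Last and Penrose, 2017), and prove it directly. Let $s=1$ or $s=-b$. Add an independent Poisson process of intensity $\tau$. The change in $T^s$ has a fixed sign, so its expected absolute value is $|(1+\tau)^{-s}-1|\,ET^s$.

Keep only the event that exactly one new point falls in a given ball $B$. By monotonicity, that expected value is at least

$$\tau e^{-\tau|B|}\,E\int_BT^s\,\big|(1-\theta(x))^{s/\kappa}-1\big|\,dx .$$

Divide by $\tau$, let $\tau\to0$, and then let $B$ increase to $\mathbb R^d$. Write $\mathsf N(F)=E\int\theta(x)F(x)\,dx$. Since $1-(1-\theta)^{1/\kappa}\ge\theta$ and $(1-\theta)^{-b/\kappa}-1\ge b\theta/\kappa$, we obtain

$$\mathsf N(T_0)\le1,\qquad \mathsf N(T_0^{-b})\le\frac{\kappa}{1-b}. \tag{18}$$

*Step 4: conclusion.* By stationarity, $\mathsf N$ is unchanged when $T_0$ and $T_x$ are exchanged. We have $V=\mathsf N(T_x^\kappa T_0^{-\kappa})$. With $b=\kappa/(1-\kappa)$, Hölder's inequality and (18) give

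$$V\le\mathsf N(T_x)^\kappa\,\mathsf N(T_0^{-b})^{1-\kappa}\le\Big(\frac{\kappa(1-\kappa)}{1-2\kappa}\Big)^{1-\kappa}.$$

For the lower bound, symmetry and $t+1/t\ge2$ give $V\ge\mathsf N(1)$. Identity (16) says that $\mathsf N(T_x^\kappa)=\kappa ET^\kappa$. Therefore, by (17) and (18),

$$\frac\kappa{1+\kappa}\le\mathsf N(T_x^\kappa)\le\mathsf N(T_x)^\kappa\,\mathsf N(1)^{1-\kappa}\le V^{1-\kappa}.\qquad\square$$

The smallest integer order with $2m>d$ has $\kappa=1/d$ or $2/d$. In high dimensions it fits every noisy label and still has an excess risk of only about $\bar\sigma^2/d$ or $2\bar\sigma^2/d$.

These results extend to other kernels. The proof of Theorem 4 uses the inner product only through (2) and through norm bounds. It therefore applies to minimum norm interpolation in any reproducing kernel Hilbert space $\mathcal H$ whose norm is equivalent to that of $H^m(\Omega)$. All these interpolants have bounded risk when $d\ge3$.

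Suppose further that the kernel is $\sum_j\mu_j\phi_j(x)\phi_j(x')$, with $\mu_j>0$ and $\mu_j\lambda_j^m\to1$. Then, for every $\tau>0$,

$$\big|\|u\|_{\mathcal H}^2-I(u)\big|\le\tau I(u)+C_\tau\|u\|^2 .$$

The last term vanishes under the rescaling of Section 3. So Lemma 6 and Theorem 5 hold with the same $V$.

Up to a constant factor, the Laplace kernel on the $d$-sphere has this form with $m=(d+1)/2$ (Bietti and Bach, 2021). Its excess risk thus converges to $V\bar\sigma^2$, where

$$(d+1)^{-d/(d-1)}\le V\le(d-2)^{-(d-1)/d}.$$

This confirms, to leading order in $d$, the value $1/d$ predicted by Mallinar et al. (2022).

## 5 The Green's Function and the Choice of Order

We now let $m$ approach $d/2$ as $l$ grows, which requires estimates that are uniform in $\kappa$. Assume $|y_i|\le1$, and let $[\hat f]$ be $\hat f$ clipped to $[-1,1]$. Clipping changes neither the fitted labels nor the classifier.

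### 5.1 Green's Functions near the Threshold

Let $G(x,x')=\sum_{j\ge2}\lambda_j^{-m}\phi_j(x)\phi_j(x')$. Its diagonal has size $1/\kappa$, which makes a single label cheap to fit. To quantify this, let $r_i$ be the smaller of $h$ and the distance from $x_i$ to the other labeled points. Put $U_i=(h/r_i)^{\kappa d}\ge1$.

A union bound gives $\Pr(U_i>t\mid x_i)\le Ct^{-1/\kappa}$ for $t\ge1$. Hence, for $\kappa\le1/2$,

$$E[U_i\mid x_i]\le C,\qquad E\big[U_i\mathbf 1\{U_i>2\}\big]\le C2^{-1/\kappa}\le C\kappa . \tag{19}$$

**Lemma 8.** *For every $y\in\mathbb R^l$, $\ I(Sy)\le C\kappa\,l^{\kappa}\sum_iU_iy_i^2$.*

*Proof.* By (2), $Sy$ is a constant plus $\sum_ia_iG(\cdot,x_i)$, with $\sum_ia_i=0$. Put $\hat a_j=\sum_ia_i\phi_j(x_i)$, so that $\hat a_1=0$. Then

$$I(Sy)=\sum_ia_iy_i=\sum_{j\ge2}\lambda_j^{-m}\hat a_j^2\ge c\int_0^\infty t^{2m-1}\sum_j(1+t^2\lambda_j)^{-k}\hat a_j^2\,dt .$$

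The inner sum is the squared norm of the functional $\sum_ia_i\delta_{x_i}$, dual to $\|\cdot\|_{k,t}$. Test it on a sum of smooth bumps of radius $t/3$ and height $a_i$, placed at those $x_i$ with $r_i\ge t$. The bumps are disjoint and contain no other labeled points. So the inner sum is at least $ct^{-d}\sum_{r_i\ge t}a_i^2$.

Integrating in $t$ gives $I(Sy)\ge(c/\kappa)\sum_ir_i^{\kappa d}a_i^2$. Cauchy–Schwarz applied to $\sum_ia_iy_i$ now yields $I(Sy)\le C\kappa\sum_ir_i^{-\kappa d}y_i^2$. □

### 5.2 A Finite Sample Bound

**Theorem 9.** *If $|y_i|\le1$, $m\le M$ and $\kappa\ge1/l$, then*

$$E\big\|[\hat f]-f\big\|^2\le C\big\{\kappa+\omega\big(f,(\kappa l)^{-1/d}\big)\big\}.$$

*In particular, if $I_s(f)\le1$ with $0<s\le d/2$, the choice*

$$m=\frac d2\Big(1+l^{-2s/(2s+d)}\Big)$$

*gives risk $O(l^{-2s/(2s+d)})$.*

This is the classical minimax rate for smoothness $s$ (Stone, 1982).

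*Proof.* The risk is at most $4$, so we may assume that $\kappa$ is below a small constant. Put $\eta=(\kappa l)^{-1/d}\le1$. Since $\eta^{2m}=(\kappa l)^{-1-\kappa}$ and $\kappa^{-\kappa}\le2$, Lemma 8 gives

$$\eta^{2m}I(Sy)\le\frac Cl\sum_iU_iy_i^2 . \tag{20}$$

*Step 1: a sampling inequality.* Let $X^\circ$ be a maximal $h$-separated subset of $X$. Cover $\Omega$ by the balls of radius $\delta\eta/2$ centered at a fixed maximal $\delta\eta/2$-separated set. Let $\mathcal R$ be the set of $x$ such that each of these balls meeting $B(x,\eta)$ contains at least $c_0/\kappa$ points of $X^\circ$.

Each covering ball contains at least $c/\kappa$ disjoint balls of radius $2h$. Such a ball contains a point of $X^\circ$ whenever the concentric ball of radius $h$ meets $X$. These last events have probability at least $c$ and are pairwise negatively correlated. For small $c_0$, Chebyshev's inequality therefore gives

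$$\Pr(x\notin\mathcal R)\le C\kappa . \tag{21}$$

Let $u\in H^m$ and $x\in\mathcal R$. In each covering ball meeting $B(x,\eta)$, select the point of $X^\circ$ where $(P_\eta u)^2$ is smallest. The selected points form a set $Z\subset B(x,2\eta)$ with $x\in\mathcal D_\eta(Z)$. Since $\kappa\eta^d=h^d$, (S3) gives

$$\|P_\eta u\|^2_{k,\eta,B(x,4\eta)}\le Ch^d\sum_{X^\circ\cap B(x,2\eta)}(P_\eta u)^2+C\eta^{2k}\int_{B(x,4\eta)}|DP_\eta u|^2 .$$

Lemma 2 and the inequality $h^{2m}/\kappa\le\eta^{2m}$ give $h^d\sum_{X^\circ}(Q_\eta u)^2\le C\eta^{2m}I(u)$. Sum the last display over a maximal $\eta$-separated subset of $\mathcal R$ and use (S1). Also use it at a single $x$ together with (S2). The result is

$$\int_{\mathcal R}u^2+\eta^d\sup_{\mathcal R}(P_\eta u)^2\le\frac Cl\sum_iu(x_i)^2+C\eta^{2m}I(u). \tag{22}$$

For $u=Sy$, the right side is at most $(C/l)\sum_iU_iy_i^2$, by (20).

*Step 2: bias.* For $g\in H^m$, write $Sf-f=(Sg-g)+S(f-g)-(f-g)$. Apply (22) to the first two terms and use (19). Minimizing over $g$ gives

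$$E\int_{\mathcal R}(Sf-f)^2\le C\,\omega(f,\eta).$$

*Step 3: variance.* Let $e_x=\sum_{\lambda_j>\eta^{-2}}\lambda_j^{-m}\phi_j(x)\phi_j$ be the high frequency part of $G(\cdot,x)$. By (S2) and a dyadic sum, $\|e_x\|^2\le C\eta^{4m-d}$. By (2),

$$(Q_\eta Sy)(x)=I(e_x,Sy)=I(Se_x,Sy).$$

Bound this by Cauchy–Schwarz and (20), and bound $(P_\eta Sy)(x)$ by (22). For $x\in\mathcal R$ and every $y\in\mathbb R^l$, we get

$$(Sy)(x)^2\le\Theta(x)\sum_iU_iy_i^2,\qquad \Theta(x)=C\kappa+\frac{C}{l^2\eta^{4m}}\sum_iU_ie_x(x_i)^2 .$$

Taking $y_i=\chi_i(x)/U_i$ shows that $\sum_i\chi_i(x)^2/U_i\le\Theta(x)$. By (19), $E\Theta(x)\le C\kappa+C\eta^{-d}/l\le C\kappa$. So the indices with $U_i\le2$ contribute at most $C\kappa$ to $E\sum_i\int_{\mathcal R}\chi_i^2$.

For the other indices, (22) and (20) give $\int_{\mathcal R}\chi_i^2\le CU_i/l$. By (19), they also contribute at most $C\kappa$.

The set $\mathcal R$ depends only on $X$, so the decomposition into bias and variance applies on it. Clipping does not increase the error. Outside $\mathcal R$ the clipped squared error is at most $4$, and (21) completes the bound. The stated rate follows from (4). □

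### 5.3 The Consistent Orders

Call a sequence of orders $m_l$ *universally consistent* if $E\|[\hat f]-f\|^2\to0$ for every conditional distribution of labels in $[-1,1]$. For labels $\pm1$, this implies that the error of $\mathrm{sign}(\hat f)$ tends to the Bayes error.

**Theorem 10.** *Let $d\ge3$. A bounded sequence $m_l>d/2$ is universally consistent if and only if*

$$2m_l-d\to0\qquad\text{and}\qquad l\,(2m_l-d)\to\infty .$$

*Proof.* Sufficiency follows from Theorem 9 and (4).

Suppose that $l\kappa$ is bounded along a subsequence. By Lemma 8 and (19), $EI(\hat f)\le C\kappa l^{1+\kappa}$ is then bounded. Since $m\ge1$, we have $I_1([\hat f])\le I_1(\hat f)\le CI(\hat f)$. By lower semicontinuity and Fatou's lemma, consistency would force $f\in H^1$. This fails when $f$ is the indicator of a small ball.

Suppose instead that $m_l\ge m_*>d/2$ along a subsequence. We follow the idea of the fixed order lower bounds cited in the introduction: a smooth function stays near a label on a ball of radius comparable to $h$.

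The constants of Section 2 are uniform on $[m_*,M]$. So (8), (9) and (13) give $E\,l\|\chi_1\|_{m_*,h}^2\le C$. The Sobolev embedding at scale $h$ gives, for some $\beta>0$,

$$|\chi_1(x)-1|\le C\big(\mathrm{dist}(x,x_1)/h\big)^\beta\,l^{1/2}\|\chi_1\|_{m_*,h}.$$

For a small fixed $\tau$, the following therefore holds with probability at least $1/2$: $\chi_1\ge1/2$ on $B(x_1,\tau h)$, and no other labeled point lies within $2\tau h$ of $x_1$. Hence the set $\{\max_i\chi_i\ge1/2\}$ has expected volume at least $c\tau^d$.

Take independent fair signs as labels, so that $f=0$. At each point of this set, flipping one sign shows that $|\hat f|\ge1/2$ with conditional probability at least $1/2$. So the risk stays away from zero. □

## 6 Discussion

For $d\ge3$, the condition $2m>d$ gives more than continuity. Every such order learns every noiseless labeling, and amplifies noise by only a bounded factor.

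The choice among these orders depends on the labels. For noiseless smooth targets, Theorem 4 gives the full rate as soon as $m$ reaches the smoothness of the target. For noisy labels, $m$ should lie just above $d/2$, with $d/(2m-d)$ chosen as one would choose a number of neighbors. The spikes then absorb the noise. They prevent consistency once $2m-d$ falls to order $1/l$.

Several questions remain. We have analyzed the limit of infinite unlabeled data on manifolds without boundary, and have not determined how large a finite graph must be to inherit these results. We do not know whether $V(m,d)$ increases with $m$, or how it behaves as $m\to\infty$, and Theorem 10 does not cover unbounded orders. Proposition 1 shows that the restriction $d\ge3$ cannot be dropped from Theorems 4 and 5, but it leaves open the orders $m\le d/2+1$ in dimensions one and two.
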